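\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}

\begin{document}

\title{On Solving Travelling Salesman Problem with Vertex Requisitions of Average Size Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent {\bf Abstract:} In the Travelling Salesman Problem with Vertex Requisitions, each of the $n$ positions of the tour has a list of admissible vertices. Almost all feasible instances are known to be solvable in $O(n)$ time if every list has at most two vertices. We show that, for lists of bounded size, it is enough to restrict their average size. Fix $k$ and $0<\varepsilon<1$, and prescribe any list sizes that are at most $k$ and sum to at most $2n+(1-\varepsilon)\sqrt{n\ln n}$. Then a deterministic algorithm solves the problem, for all arc weights, in $O(n)$ time on almost all feasible systems of such lists, and also in $O(n)$ time on average over these systems. For lists of size at most two, we obtain linear time outside a fraction $n^{-\ln\ln n}$ of the feasible systems. The almost-all result also holds for lists generated around a planted tour. For that distribution, we prove that polynomial solvability does not extend to total size $2n+n^{1/2+\varepsilon}$, unless NP${}={}$RP.

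\section{INTRODUCTION}\label{sec:intro}

\noindent The {\sc Travelling Salesman Problem} (TSP) asks for a Hamiltonian circuit of least weight in a complete weighted digraph on $n$ vertices, and is NP-hard~\cite{GJ}. In the {\sc TSP with Vertex Requisitions} (TSPVR), due to A.I.~Serdyukov~\cite{S78,S85}, the vertex in position $i$ must be taken from a given set $X^i$. This models a machine that repeats a cycle of operations with sequence-dependent setup times, when only certain operations are allowed at each place in the cycle. Related scheduling problems are studied in~\cite{Z25}. The case where all $|X^i|\le k$ is called $k$-TSPVR.

Already 2-TSPVR is strongly NP-hard~\cite{S78}. Its feasible instances have $2^q$ solutions, where $q$ is the number of cycles in an associated bipartite graph, and Serdyukov showed that $q\le 1.1\ln n$ for almost all of them. A.V.~Eremeev and Yu.V.~Kovalenko~\cite{EK} gave an algorithm with running time $O(q2^q+n)$ and concluded that almost all feasible instances of 2-TSPVR are solvable in $O(n)$ time. To our knowledge, this is the best previous result of this kind. It rests on a decomposition into disjoint cycles, which a single requisition of size three can destroy.

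Linear time is needed to read the input, so we improve the scope and the strength of this result. The arc weights are always arbitrary and may depend on the requisitions.
\begin{itemize}
\item For every fixed $k$, almost all feasible instances of $k$-TSPVR with any prescribed sizes satisfying $\sum_i|X^i|\le 2n+(1-\varepsilon)\sqrt{n\ln n}$ are solvable in $O(n)$ time. The mean running time over {\em all} these feasible instances is $O(n)$ too (Theorem~\ref{th:main}).
\item For 2-TSPVR, the constant $1.1$ can be replaced by exactly those constants that exceed $1/4$ (Theorem~\ref{th:clt}). Linear time is achieved outside a fraction $n^{-\ln\ln n}$ of the feasible instances, which is impossible for an algorithm that enumerates all solutions (Theorem~\ref{th:two}).
\item The almost-all statement of Theorem~\ref{th:main} holds for requisitions with a planted tour as well. For this distribution, the exponent $1/2$ in the term added to $2n$ is best possible, unless NP${}={}$RP (Theorem~\ref{th:hard}).
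\end{itemize}

Average degree two is known to be the threshold for recovering a matching planted in an unweighted Erd\H{o}s--R\'enyi bipartite graph, see J.~Ding, Y.~Wu, J.~Xu and D.~Yang~\cite{DWXY}. We use a first-moment count of the same type as theirs, adapted to prescribed degrees. Our main additional step is Lemma~\ref{lem:core}, which turns this count into a bound on the part of the instance that survives preprocessing.

Section~\ref{sec:form} defines the problem and the two distributions. Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:two} is devoted to 2-TSPVR and Section~\ref{sec:hard} to hardness. Open questions are stated in the last section, and one lemma is proved in the appendix.

\section{PROBLEM FORMULATION AND RANDOM INSTANCES}\label{sec:form}

\noindent Let $X$ be a set of $n\ge3$ vertices with non-negative arc weights $\rho(x,x')$, $x\ne x'$. Let $X_n=\{1,\dots,n\}$ be the set of {\em positions}, with $n+1$ identified with~$1$. A {\em system} is a sequence of non-empty sets $X^1,\dots,X^n\subseteq X$. Denote by $F$ the set of bijections $f:X_n\to X$ such that $f(i)\in X^i$ for all $i$, and put $Z=|F|$. The system is {\em feasible} if $Z\ge1$. The problem is to minimize
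$$
\rho(f)=\sum_{i=1}^n\rho(f(i),f(i+1))
$$
over $f\in F$. As in~\cite{EK}, the input consists of the requisitions and the weights of arcs from $X^i$ to $X^{i+1}$, and an arithmetic operation takes unit time. The running time $T$ of an algorithm on a system means its {\em maximum} running time over all weights.

\begin{definition}
The profile of a system is $(d_1,\dots,d_n)$, where $d_i=|X^i|$. Its excess is $m=\max\{0,\ d_1+\dots+d_n-2n\}$.
\end{definition}

Every system of 2-TSPVR has excess zero. So does, for example, a system in which half of the positions have three candidates and the others have one.

A class of feasible systems carries two natural distributions. The {\em uniform} one, used in~\cite{S78,EK}, is denoted by $\Prob$ and $\E$. The {\em planted} one, denoted by $\Prob_*$ and $\E_*$, is obtained by choosing uniformly a pair consisting of a system of the class and one of its solutions $f$. The planted probability of a system is proportional to $Z$. Hence every function $g$ of the system satisfies the usual change-of-measure identity
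\begin{equation}\label{eq:change}
\E[gZ]=\E[Z]\,\E_*[g].
\end{equation}
In particular, $\E[g]\le\E[Z]\,\E_*[g]$ for $g\ge0$. Taking $g=Z$ in~(\ref{eq:change}) and using $\E[Z^2]\ge(\E[Z])^2$, we also get
\begin{equation}\label{eq:bias}
\E[Z]\le\E_*[Z].
\end{equation}

\section{SOLUTION METHOD}\label{sec:alg}

\noindent As in~\cite{S78,EK}, we identify $F$ with the set of perfect matchings of the bipartite graph $\bar G$ with parts $X_n$ and $X$ and edges $\{i,x\}$, $x\in X^i$. An edge at a vertex of degree one belongs to every perfect matching, so it may be stored and both its ends deleted. This is the leaf removal of Karp and Sipser~\cite{KS81}, also applied in~\cite{EK}. For a feasible system it leaves a possibly empty graph $\bar G'$ with all degrees at least two, called the {\em core}. Put
$$
\kappa=|E(\bar G')|-|V(\bar G')|,\qquad Y=1+\kappa+\ln Z.
$$

The edges of the core split into {\em threads} of two kinds. A thread of the first kind is a connected component that is a cycle. A thread of the second kind is a path, possibly closed, whose inner vertices have degree two and whose ends have degree at least three. Each thread of the first kind contributes a factor two to $Z$, so there are at most $\log_2Z$ of them. The number of threads of the second kind is
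$$
\frac12\sum_{v:\,\deg v\ge3}\deg v\le\frac32\sum_v(\deg v-2)=3\kappa.
$$
Thus the total number $r$ of threads is $O(Y)$.

A perfect matching alternates along every thread. We describe its state on thread $j$ by a Boolean variable $y_j$. The indicator $z_{i,x}$ of an edge $\{i,x\}$ then equals $y_j$ or $1-y_j$ on thread $j$, equals $1$ for a stored edge, and equals $0$ for any other deleted edge. The objective becomes a polynomial of degree at most two,
\begin{equation}\label{eq:Q}
Q(y)=\sum_{i=1}^n\ \sum_{x\in X^i}\ \sum_{x'\in X^{i+1}\setminus\{x\}}\rho(x,x')\,z_{i,x}\,z_{i+1,x'}.
\end{equation}
This extends the precomputation made for cycles in~\cite{EK}.

A vector $y$ defines a perfect matching if and only if it covers each vertex of degree at least three exactly once. This condition depends on the lengths of threads only through their parities. So we shorten every thread with more than four edges to three or four edges, keeping the parity, which is a standard reduction for matchings (cf.~\cite{KS81,MNN}). The resulting bipartite graph $H$ has $O(r)$ edges and the same feasible vectors $y$.

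\bigskip
{\bf\textit{Algorithm 1. Solving TSPVR}}
\medskip

{\bf Step 1.} Perform leaf removal in $\bar G$. If an isolated vertex occurs, report infeasibility.

{\bf Step 2.} Find the threads and construct $H$.

{\bf Step 3.} Collect the coefficients of $Q$ in a table by one pass through~(\ref{eq:Q}).

{\bf Step 4.} Branch on $y_1,\dots,y_r$ in turn, abandoning each partial assignment that does not extend to a perfect matching of $H$. Evaluate $Q$ on each complete assignment reached.

{\bf Step 5.} Return the tour given by the best assignment, or report infeasibility if there is none.

\begin{lemma}\label{lem:alg}
Algorithm~1 solves a feasible instance of $k$-TSPVR in time $O(k^2n+Y^3Z)$, with an absolute implied constant.
\end{lemma}

{\bf Proof.} Correctness was shown above. Steps 1--3 and 5 take $O(k^2n+r^2)$ time. A partial assignment prescribes some edges of $H$ and forbids others, so its extendability is tested by augmenting paths in $O(r^2)$ time. At most $(r+1)Z$ nodes of the search tree pass the test, and each has at most two children. One evaluation of $Q$ takes $O(1+r^2)$ time. Since $r=O(Y)$, the bound follows. Q.E.D.

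\section{LINEAR EXPECTED TIME}\label{sec:main}

\noindent In this section, both distributions are taken on the class of all feasible systems with a given profile.

\begin{theorem}\label{th:main}
Fix $k\ge2$, $0<\varepsilon<1$ and $c>0$. Let $(d_1,\dots,d_n)$ be any profile with excess $m$, and let $T$ be the running time of Algorithm~1.
\begin{itemize}
\item[(a)] If all $d_i\le k$ and $m\le(1-\varepsilon)\sqrt{n\ln n}$, then $\E[T]=O(n)$. Moreover, $T=O(n)$ with probability $1-o(1)$ under both $\Prob$ and $\Prob_*$.
\item[(b)] If all $d_i\le k$ and $m\le c\sqrt{n\ln n}$, then
$$\E[T]=O\left(n+\sqrt n\,e^{m^2/(2n)}\ln^6n\right).$$
\item[(c)] If $m\le c\sqrt{n\ln n}$, then $\E[T]$ and $\E_*[T]$ are polynomial in $n$, with no restriction on the individual sizes $d_i$.
\end{itemize}
All bounds depend only on $k,\varepsilon,c$ and are uniform over the profiles.
\end{theorem}

By uniformity, part~(a) also holds on any union of the classes that it covers. In particular, it holds for all feasible systems of $k$-TSPVR of total size at most $2n+(1-\varepsilon)\sqrt{n\ln n}$. The case $k=2$ contains the result of~\cite{EK}.

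We first describe the planted distribution by a digraph. Put $a_i=d_i-1$. Given a system and its solution $f$, let $D$ be the digraph on $X_n$ with an arc $(i,j)$ whenever $j\ne i$ and $f(j)\in X^i$. Under $\Prob_*$, the bijection $f$ is uniform, and each vertex $i$ independently has a uniform set of $a_i$ out-neighbours in $X_n\setminus\{i\}$.

The solutions are the maps $f\circ\pi$, where $\pi$ is a permutation whose non-trivial cycles are cycles of $D$. Thus $Z$ is the number of families of vertex-disjoint directed cycles in $D$, including the empty family. Leaf removal deletes only pairs $\{i,f(i)\}$, and amounts to deleting sources and sinks of $D$. It leaves the largest set $C$ that induces a subdigraph without sources and sinks. If this subdigraph has $M$ arcs, then $\kappa=M-|C|$.

We also use a relaxed digraph $\tilde D$, in which vertex $i$ has $a_i$ labelled outgoing arcs with independent uniform heads in $X_n$. The quantities $Z,C,M,\kappa$ are defined for it as in the previous paragraph, with loops counted as cycles and parallel arcs distinguished. Expectation over $\tilde D$ is written $\tilde\E$. Conditioned on being simple, that is, on having no loops or parallel arcs, $\tilde D$ is distributed as $D$. If all $d_i\le k$ and $n\ge2k$, then
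\begin{equation}\label{eq:simple}
\tilde D\mbox{ is simple with probability at least }(1-k/n)^{kn}\ge e^{-2k^2}.
\end{equation}

Put $\lambda=(n+m)/(n-1)$ and $\Lambda=e\sqrt n\,\exp\left(n(\lambda-1)^2/2\right)$.

\begin{lemma}\label{lem:count}
For every profile, $\E[Z]\le\E_*[Z]\le\Lambda$ and $\tilde\E[Z]\le\Lambda$.
\end{lemma}

{\bf Proof.} In both $D$ and $\tilde D$, the expected number of cycle families covering exactly a given set $S$ of $s$ vertices is at most $s!\prod_{i\in S}\frac{a_i}{n-1}$. Since $\sum_ia_i\le n+m$, Maclaurin's inequality gives
$$
\sum_{|S|=s}\ \prod_{i\in S}a_i\le\binom ns\left(\frac{n+m}{n}\right)^s.
$$
Using $n!\le e\sqrt n\,(n/e)^n$, we bound $\E_*[Z]$ and $\tilde\E[Z]$ by
$$
\sum_{s=0}^n\frac{n!}{(n-s)!}\left(\frac\lambda n\right)^s
\le n!\left(\frac\lambda n\right)^ne^{n/\lambda}
\le e\sqrt n\,e^{n(\ln\lambda-1+1/\lambda)}.
$$
The function $\ln\lambda-1+1/\lambda$ vanishes at $1$ and has derivative $(\lambda-1)/\lambda^2\le\lambda-1$ for $\lambda\ge1$. Hence it is at most $(\lambda-1)^2/2$. The remaining inequality is~(\ref{eq:bias}). Q.E.D.

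\medskip
Few solutions do not force a small $\kappa$ in an individual system, since two cycles of $D$ may be joined by a large acyclic part. However, a random rewiring of a core with large $\kappa$ and small degrees has many solutions on average, and this is enough to bound the moments of $\kappa$.

We use the following consequence of Markov's inequality. If $W\ge0$ and the mean of $e^W$ is at most $B$, where $B\ge e$, then $W\ge\ln B+x$ has probability at most $e^{-x}$. So, for fixed $j$,
\begin{equation}\label{eq:moment}
\mbox{the mean of }W^j\mbox{ is }O(\ln^jB).
\end{equation}

\begin{lemma}\label{lem:core}
If all $d_i\le k$, where $k\ge2$ is fixed, then $\E_*[Y^3]=O(\ln^3n\,\ln^3\Lambda)$.
\end{lemma}

{\bf Proof.} We start with the conditional uniformity of the core, a familiar tool in the study of leaf removal~\cite{AFP}. Permute the heads of the $M$ arcs of $\tilde D$ inside $C$. This changes neither the arcs incident with vertices outside $C$ nor the degrees inside $C$. The same sequence of deletions therefore remains valid and again ends at $C$. Thus such permutations partition the equally likely outcomes of $\tilde D$ into classes. A uniform member of a class $\mathcal K$ is obtained by a uniform permutation of the $M$ heads.

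Fix $\mathcal K$. Let $\alpha_v,\beta_v\ge1$ be the out-degree and in-degree of $v$ inside $C$, and put $g_v=\alpha_v+\beta_v-2$. Then
$$
\sum_{v\in C}g_v=2\kappa,\qquad \alpha_v\beta_v-1\ge g_v.
$$
Let $\Delta$ be $k$ plus the maximum in-degree of $\tilde D$. It is constant on $\mathcal K$, and $g_v\le\Delta$.

Regard the heads as $M$ distinct tokens, of which $\beta_v$ lie at $v$. A cycle family covering $S\subseteq C$ selects one outgoing arc and one token at each $v\in S$. A given selection is a cycle family exactly when the selected arcs receive the selected tokens, in any order. Hence
$$
\tilde\E[Z\mid\mathcal K]=\sum_{S\subseteq C}\binom{M}{|S|}^{-1}\prod_{v\in S}\alpha_v\beta_v.
$$
For $0<p<1$ we have $\binom Ms^{-1}\ge p^s(1-p)^{M-s}$, because a binomial probability is at most one. Therefore
$$
\tilde\E[Z\mid\mathcal K]\ge(1-p)^{\kappa}\prod_{v\in C}(1-p+p\alpha_v\beta_v)
\ge\prod_{v\in C}(1-p)^{g_v/2}(1+pg_v).
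$$
Take $p=1/(4\Delta)$. Then $p\le1/8$ and $pg_v\le1/4$, so $\ln(1-p)\ge-8p/7$ and $\ln(1+pg_v)\ge7pg_v/8$. The logarithm of the factor corresponding to $v$ is at least $(7/8-4/7)pg_v\ge pg_v/4$. Summing over $v$ gives $\tilde\E[Z\mid\mathcal K]\ge e^{\kappa/(8\Delta)}$. We average over the classes and apply Lemma~\ref{lem:count} to get
$$
\tilde\E\left[e^{\kappa/(8\Delta)}\right]\le\Lambda.
$$

Each in-degree of $\tilde D$ is binomial with mean at most $k$, so $\tilde\E[e^\Delta]\le ne^{k}e^{(e-1)k}=O(n)$. By the Cauchy--Schwarz inequality and~(\ref{eq:moment}),
$$
\tilde\E[\kappa^3]\le\left(\tilde\E[(\kappa/\Delta)^6]\ \tilde\E[\Delta^6]\right)^{1/2}=O(\ln^3\Lambda\,\ln^3n).
$$
By~(\ref{eq:simple}), the same bound holds for $\E_*[\kappa^3]$. Finally, $\E_*[\ln^3Z]=O(\ln^3\Lambda)$ by Lemma~\ref{lem:count} and~(\ref{eq:moment}). Q.E.D.

\medskip
{\bf Proof of Theorem~\ref{th:main}.} In all three parts $m=O(\sqrt{n\ln n})$, so $n(\lambda-1)^2/2=m^2/(2n)+o(1)$. Thus $\Lambda=O(\sqrt n\,e^{m^2/(2n)})$, which is polynomial in $n$. Since $\kappa\le n^2$ and $Z\le n!$, Lemma~\ref{lem:alg} always gives $T\le n^{O(1)}Z$. Part~(c) now follows from Lemma~\ref{lem:count}.

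If all $d_i\le k$, then~(\ref{eq:change}) and Lemmas~\ref{lem:count} and~\ref{lem:core} give
$$
\E[Y^3Z]=\E[Z]\,\E_*[Y^3]=O(\Lambda\ln^6n).
$$
Together with Lemma~\ref{lem:alg}, this proves~(b).

In part~(a) we have $\Lambda=O(n^{1-\varepsilon/2})$, so $\E[Y^3Z]=o(n)$. Hence $\E[T]=O(n)$, and $\Prob(Y^3Z>n)=o(1)$ by Markov's inequality. Under $\Prob_*$, the same inequality and Lemmas~\ref{lem:count} and~\ref{lem:core} show that $Z\le n^{1-\varepsilon/4}$ and $Y^3\le n^{\varepsilon/4}$ with probability $1-o(1)$. On this event $T=O(n)$. Q.E.D.

\section{REQUISITIONS OF SIZE AT MOST TWO}\label{sec:two}

\noindent In this section, the distributions are taken on the class $\chi_n$ of all feasible systems of 2-TSPVR, which is the setting of~\cite{S78,EK}. The two parts of the core have equal sizes and its positions have degree two. So the core is a union of $q$ disjoint cycles, and $Z=2^q$.

A system with a solution $f$ is uniquely written as $X^i=\{f(i),f(\varphi(i))\}$, where $\varphi:X_n\to X_n$. Under $\Prob_*$ the mapping $\varphi$ is uniform, and the cycles of the core correspond to its cycles of length at least two. Let $N$ be the number of cyclic points of $\varphi$. There are $sn^{n-s-1}$ forests on $X_n$ with $s$ given roots, so
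\begin{equation}\label{eq:cyclic}
\Prob_*(N=s)=\frac sn\prod_{j=1}^{s-1}\left(1-\frac jn\right)\le\frac sn\,e^{-s(s-1)/(2n)}.
\end{equation}
Given $N=s$, the cyclic points form a uniform $s$-subset, on which $\varphi$ is a uniform permutation.

We first find the exact constant in Serdyukov's theorem (Theorem~1 of~\cite{EK}). The statement is an analogue of the classical limit law for graphs with unicyclic components~\cite{Kolchin}, and the method of proof is standard.

\begin{theorem}\label{th:clt}
For a uniform system from $\chi_n$ and fixed $u>0$, we have $\E[u^q]=\Theta(n^{(u-1)/4})$. The variable $(q-\frac14\ln n)/\sqrt{\frac14\ln n}$ converges in distribution to the standard normal law. In particular, $q\le c\ln n$ holds for almost all systems if and only if the constant $c$ exceeds $1/4$.
\end{theorem}

{\bf Proof.} All estimates are uniform for $u$ in compact subsets of $(0,\infty)$. The exponential formula for permutations and singularity analysis~\cite[Chapters~VI and~IX]{FS} give, as $s\to\infty$,
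$$
\E_*[u^q\mid N=s]=[x^s]\,\frac{e^{(1-u)x}}{(1-x)^{u}}=(1+o(1))\,\frac{e^{1-u}s^{u-1}}{\Gamma(u)}.
$$
For $s\le n^{3/5}$, the probability in~(\ref{eq:cyclic}) is $(1+o(1))\frac sne^{-s^2/(2n)}$. Larger $s$ contribute negligibly, by the upper bound in~(\ref{eq:cyclic}). Summation over $s$ yields
$$
\E_*[u^q]=(A(u)+o(1))\,n^{(u-1)/2},\qquad A(u)=\frac{e^{1-u}}{\Gamma(u)}\int_0^\infty x^ue^{-x^2/2}dx.
$$
The function $A$ is positive and continuous. By~(\ref{eq:change}),
$$
\E[u^q]=\frac{\E_*[(u/2)^q]}{\E_*[2^{-q}]}=\left(\frac{A(u/2)}{A(1/2)}+o(1)\right)n^{(u-1)/4}.
$$
Put $\sigma^2=\frac14\ln n$ and $u=e^{\theta/\sigma}$ for a fixed real $\theta$. Then
$$
\E\left[e^{\theta(q-\sigma^2)/\sigma}\right]=(1+o(1))\exp\left(\sigma^2(e^{\theta/\sigma}-1)-\theta\sigma\right)\to e^{\theta^2/2},
$$
which implies the normal limit. Q.E.D.

\medskip
Thus the mean number of solutions is $\Theta(n^{1/4})$. On the other hand, $\E[Z^5]=\Theta(n^{31/4})$ and $\E[Z^{10}]=n^{O(1)}$. The Paley--Zygmund inequality applied to $Z^5$ then gives $\Prob(Z\ge n^{3/2})\ge n^{-O(1)}$. Any algorithm that visits all solutions, including that of~\cite{EK}, is therefore superlinear on at least an inverse polynomial fraction of $\chi_n$.

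To do better, we use the notion of contact from~\cite{EK}. Two different cycles are {\em in contact} if one contains a position $i$ and the other contains $i+1$. Call a cycle of the core {\em linked} if it is in contact with another one, and let $h$ be the number of linked cycles. Every vector $y$ is now feasible. After replacing $y_j^2$ by $y_j$, the variable of an unlinked cycle occurs in $Q$ only in a linear term.

\bigskip
{\bf\textit{Algorithm 2. Solving 2-TSPVR}}
\medskip

{\bf Step 1.} Perform Step~1 of Algorithm~1, find the cycles and mark the linked ones.

{\bf Step 2.} Compute $Q$, keeping its quadratic coefficients in an $h\times h$ table.

{\bf Step 3.} Set the variable of each unlinked cycle according to the sign of its coefficient.

{\bf Step 4.} Try all assignments of the other $h$ variables and return the best tour.

\bigskip
This algorithm is exact and takes $O(n+h^22^h)$ time.

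\begin{theorem}\label{th:two}
For large $n$, the running time $T$ of Algorithm~2 is $O(n)$ on all but a fraction $n^{-\ln\ln n}$ of the systems in $\chi_n$. Moreover, $\E[T^p]=O(n^p)$ for every fixed $p\ge1$.
\end{theorem}

{\bf Proof.} Let $B$ be the set of cyclic points $i$ of $\varphi$ such that $i-1$ or $i+1$ is cyclic too, and put $b=|B|$. Every linked cycle meets $B$. Condition on the set of cyclic points, which determines $B$. Deleting the points outside $B$ from the cycles of $\varphi$ gives a uniform permutation of $B$ with at least $h$ cycles. Hence, for $u\ge1$ and $0<z<1$,
\begin{equation}\label{eq:uh}
\E_*[u^h\mid B]\le[x^b](1-x)^{-u}\le z^{-b}(1-z)^{-u}.
\end{equation}

Take $z=(2/3)^{1/6}$. Split the $n$ pairs $\{i,i+1\}$ into three families, each consisting of disjoint pairs. Let $b_j$ count the pairs of family $j$ with both points cyclic. Then $b\le6\max_jb_j$, so $z^{-b}\le\sum_{j=1}^3(3/2)^{b_j}$. Given $N=s$, any $l$ disjoint pairs consist of cyclic points with probability at most $(s/n)^{2l}$. Expanding $(1+1/2)^{b_j}$, we get
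$$
\E_*[(3/2)^{b_j}\mid N=s]\le\sum_{l\ge0}\frac{(n/2)^l}{l!}\,2^{-l}\left(\frac sn\right)^{2l}=e^{s^2/(4n)}.
$$
By~(\ref{eq:cyclic}), $\E_*[z^{-b}]\le3\sqrt e\,\sum_s\frac sne^{-s^2/(4n)}=O(1)$. So~(\ref{eq:uh}) gives $\E_*[u^h]\le c_0^u$ for all $u\ge1$, with an absolute constant $c_0$. Now~(\ref{eq:change}) and Theorem~\ref{th:clt} imply
\begin{equation}\label{eq:hmgf}
\E[u^h]\le\E[Z]\,c_0^u=O(n^{1/4}c_0^u)\quad\mbox{uniformly in }u\ge1.
\end{equation}

With $u=1.4\ln n$, Markov's inequality gives
$$
\Prob(h\ge u)=O\left(n^{1/4}(c_0/u)^u\right)=n^{-1.4\ln\ln n+O(1)}.
$$
If $h<u$, then $2^h<n^{0.98}$ and $T=O(n)$. This proves the first claim. Since $h^22^h\le8^h$, the second follows from~(\ref{eq:hmgf}) with $u=8^p$. Q.E.D.

\section{HARDNESS FOR LARGER EXCESS}\label{sec:hard}

\noindent By Theorem~\ref{th:main}(c) and Markov's inequality, planted systems of any profile with excess $O(\sqrt{n\ln n})$ are solvable in polynomial time with probability $1-o(1)$. We show that the exponent $1/2$ cannot be raised.

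Fix a rational $0<\varepsilon\le1/4$ and put $m=\lceil n^{1/2+\varepsilon}\rceil$. Consider the profile with $d_i=3$ for $i\le m$ and $d_i=2$ for $i>m$, which has excess $m$. We say that an algorithm {\em solves a system} if it returns an optimal tour for every choice of integer weights between $0$ and $n$.

\begin{theorem}\label{th:hard}
Suppose that, for some $c>0$ and all large $n$, a polynomial-time algorithm solves a set of systems of this profile whose planted probability is at least $c$. Then {\rm NP${}={}$RP}.
\end{theorem}

Let $N_i$ consist of $i$ and its out-neighbours in $\tilde D$. Call a position $i$ {\em ambiguous} if $N_i\times N_{i+1}$ meets $N_j\times N_{j+1}$ for some $j\ne i$. Put $\delta=\varepsilon/4$ and $t=\lfloor n^\delta\rfloor$. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:cycles}
For the above profile, a randomized polynomial-time procedure generates $\tilde D$ and, with probability $1-o(1)$, finds $t$ vertex-disjoint directed cycles in it that are pairwise in contact and contain no ambiguous position.
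\end{lemma}

{\bf Proof of Theorem~\ref{th:hard}.} It is NP-complete to decide whether a simple graph $J$ has a cut with at least $w$ edges~\cite{GJ}. Choose $n$ polynomial in the size of $J$ so that $t\ge|V(J)|$, and add isolated vertices to get $V(J)=\{1,\dots,t\}$. Run the procedure of Lemma~\ref{lem:cycles}, and reject if it fails or $\tilde D$ is not simple. Otherwise, choose a uniform bijection $f$ and put $X^i=f(N_i)$. By~(\ref{eq:simple}), with probability at least $ce^{-18}-o(1)$ we obtain a system solved by the algorithm, together with cycles $C_1,\dots,C_t$.

For a position $i$ on one of these cycles, let $s(i)$ be its successor on the cycle. All weights are zero, with two exceptions.
\begin{itemize}
\item If such a position has a third candidate $x\in X^i\setminus\{f(i),f(s(i))\}$, put $\rho(x,x')=t^2$ for all $x'\in X^{i+1}\setminus\{x\}$.
\item For each edge $\{j,j'\}$ of $J$, choose a contact $(i,i+1)$ between $C_j$ and $C_{j'}$ and put $\rho(f(i),f(i+1))=\rho(f(s(i)),f(s(i+1)))=1$.
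\end{itemize}
The positions $i$ used here are not ambiguous. Hence the assignments do not conflict, and a tour can traverse an arc defined for $i$ only between positions $i$ and $i+1$.

Consider a tour of weight less than $t^2$. It uses no third candidate on the chosen cycles. If position $i$ of a cycle takes $f(s(i))$, then position $s(i)$ must take $f(s(s(i)))$, and so on. Each $C_j$ is therefore in one of two states: all its positions take $f(i)$, or all take $f(s(i))$. The states define a cut of $J$, and the weight of the tour is the number of uncut edges. Conversely, every choice of states gives a feasible tour if $f$ is kept on the remaining positions.

Thus $J$ has a cut with at least $w$ edges if and only if some feasible tour has weight at most $|E(J)|-w$, which is less than $t^2$. Accept if the algorithm returns such a tour. This test never accepts a negative instance, and accepts a positive one with probability bounded away from zero. Q.E.D.

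\section{CONCLUSION}

\noindent We extended the linear-time solvability of almost all feasible instances from 2-TSPVR to $k$-TSPVR with fixed $k$ and excess at most $(1-\varepsilon)\sqrt{n\ln n}$, and showed that the mean running time is linear as well. For 2-TSPVR, the exceptional fraction was made superpolynomially small.

Two questions remain open. Theorem~\ref{th:hard} concerns the planted distribution only, and we do not know whether hardness begins at the same excess under the uniform one. Also, for requisitions of unbounded size we proved only polynomial expected time, and it would be interesting to determine the best exponent.

\section*{APPENDIX}

We find the cycles by depth-first search, following the idea used for long paths in random graphs in~\cite{KS13}. Call the vertices $1,\dots,m$ of $\tilde D$ {\em heavy} and the others {\em light}. Their out-degrees are two and one, respectively. Put
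$$
L=\lceil n^{1/2+\delta}\rceil,\qquad \tau=6tL,\qquad g=\lceil(n/m)\ln^2n\rceil.
$$
Recall that $m=\lceil n^{1/2+4\delta}\rceil$ and $\delta\le1/16$. In particular, $\tau=o(m)$.

\medskip
{\bf Proof of Lemma~\ref{lem:cycles}.} {\em The search.} Start with a stack containing one vertex and make $\tau$ steps. A step reveals the head of an unrevealed arc leaving the top vertex. If the head has not been visited, it is {\em discovered} and pushed on the stack. Otherwise the step is a {\em hit}, and we pop vertices as long as the top one has no unrevealed arc. If the stack empties, we push any unvisited vertex. The stack is always a directed path, and at most one vertex is pushed per step.

Conditionally on the past, a step is a hit with probability at most $\tau/n$. It discovers a heavy vertex with probability between $m/(2n)$ and $m/n$, for large $n$. By Markov's inequality and the union bound, the following hold with probability $1-o(1)$:
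\begin{itemize}
\item[(i)] there are at most $R=(\tau^2/n)\ln n=o(L)$ hits;
\item[(ii)] at most $(\tau m/n)\ln n=o(L)$ heavy vertices are discovered;
\item[(iii)] any $g$ consecutive steps discover a heavy vertex.
\end{itemize}

Assume (i)--(iii). Every arc leaving a popped vertex is either a hit or discovers a vertex that is popped too, and distinct arcs discover distinct vertices. Counting these arcs shows that at most $R$ heavy vertices are popped.

For a popped vertex $v$, consider the first step after its push that is a hit or discovers a heavy vertex. By~(iii), it is one of the next $g$ steps. If it discovers a heavy vertex, that vertex lies above $v$ on the stack and is popped as well. So at most $2R$ steps occur in this role, each for at most $g$ vertices $v$. The total number of popped vertices is therefore at most
$$
2Rg=O(\sqrt n\ln^3n)=o(L).
$$
Divide the steps into $6t$ consecutive blocks of length $L$. It follows that, at every moment of the search after a block ends, the stack contains at least $L/2$ light vertices discovered in this block.

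{\em The cycles.} Group the blocks into $2t$ consecutive triples. Consider a step in the third block of a triple. If the stack currently contains at least $L/2$ vertices discovered in the first block, then the step hits one of them with conditional probability at least $L/(2n)$. Hence the probability that (i)--(iii) hold but some triple has no such hit is at most
$$
2t\left(1-\frac{L}{2n}\right)^L\le2t\,e^{-n^{2\delta}/2}=o(1).
$$
Such a hit closes a directed cycle along the stack. All its vertices were discovered during the triple, and it contains at least $L/2$ light vertices from the second block. We obtain $2t$ vertex-disjoint cycles.

{\em The contacts.} Reveal the remaining arcs, and relabel the light vertices by an independent uniform permutation of $\{m+1,\dots,n\}$. This preserves the distribution of $\tilde D$. For two of the cycles, take sets $A$ and $A'$ of $\ell=\lceil L/2\rceil$ light vertices on them, chosen before relabelling.

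Reveal the labels of $A$ first. The expected number of pairs of consecutive labels among them is at most $\ell^2/(n-m)$. So, with probability $1-O(\ell/n)$, at least $\ell/2$ unused light labels immediately follow a label of $A$. The labels of $A'$ then avoid all of these with probability at most $(1-\ell/(2n))^\ell\le e^{-n^{2\delta}/8}$. The probability that some two cycles are not in contact is thus
$$
O\left(t^2\ell/n+t^2e^{-n^{2\delta}/8}\right)=o(1).
$$

{\em Ambiguous positions.} For $i\ne j$, the sets $N_i$ and $N_j$ intersect with probability at most $9/n$. If $j\notin\{i-1,i,i+1\}$, this event is independent of the event that $N_{i+1}$ meets $N_{j+1}$. The expected number of ambiguous positions is therefore at most
$$
n\left(n\cdot\frac{81}{n^2}+2\cdot\frac9n\right)=99.
$$
With probability $1-o(1)$ there are at most $t$ of them. Discarding the cycles that contain one leaves at least $t$ cycles with the required properties. Q.E.D.

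\end{document}
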